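# The Price of Approximation in Nearest-Neighbor Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest-neighbor service reveals its database one point at a time. Existing bounds on the number of queries that reveal all of it assume exact answers, and Black and So (2026) asked what happens when the answers are approximate. We determine the worst-case answer over all normed spaces. In every norm on $\mathbb R^d$, a separated set of $n$ points in the unit ball can be recovered exactly with $nc^d$ queries to an adversarial $c$-approximate oracle, up to logarithmic factors and a polynomial in $d$. The queries lie in a ball of radius $d$. The Euclidean norm requires this many queries, and no norm lowers the base of the exponential below $c-1$. In the maximum norm the base is $\lfloor c\rfloor$. For exact oracles we obtain a polynomial bound in every norm, whereas the previous general bound was proportional to the kissing number. The difference comes from the room available for queries: restricting them to radius $R$ costs a factor $2^{\Theta(d/R)}$ in the worst norm.

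## 1 Introduction

Prabhu and Woodruff (2024) introduced the problem of learning a hidden set $H$ from an oracle that returns the point of $H$ nearest to a query. It is a problem of exact query learning, and it models the extraction of a private database through a retrieval interface. They studied the hypercube and the Euclidean sphere. Black and So (2026) then considered compact domains in arbitrary normed spaces. They showed that the worst-case complexity for $n$ points is $\Theta(n\kappa)$, where $\kappa$ is the kissing number of the norm. This number is exponential in $d$ for the Euclidean norm and equals $3^d-1$ for the maximum norm.

**Central claim.** These results concern exact oracles. High-dimensional search methods typically promise only a point whose distance is within a factor $c$ of the minimum. Black and So (2026, Section 1.2) leave inexact and unreliable oracles as an open question. Our answer is the following.

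> **The price of approximation is a volume ratio.** Given enough room for its queries, a learner in any norm needs about $c^d$ queries per hidden point. This is the ratio of the volumes of balls of radii $c$ and $1$, and in Euclidean space it cannot be improved.

**Noisy copies of known points.** Let $S$ be the set of points found so far, and let $\rho_S(q)$ be the distance from $q$ to $S$. Our learner perturbs each known point in a random direction and at a random scale. Up to normalization, the total density of these queries at $q$ is at least the contribution of the nearest known point. For any undiscovered point $z$, this contribution factors as

$$
\rho_S(q)^{-d}
=\underbrace{\left(\frac{\|q-z\|}{\rho_S(q)}\right)^{d}}_{\text{price of not knowing } z}
\cdot
\underbrace{\|q-z\|^{-d}}_{\text{the same noise, centered at } z}. \tag{$\star$}
$$

The oracle must return a new point whenever $c\|q-z\|<\rho_S(q)$. Just inside the boundary of this region, the first factor in $(\star)$ is about $c^{-d}$, whatever the shape of the region. This has two consequences.

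1. **New points are found at a rate of about $c^{-d}$.** Near the boundary, the learner samples almost as if it knew $z$. A random spanning tree of $H$ then shows that one batch of queries per point is enough to find every point.

2. **Exact oracles are easy in every norm.** For $c=1$ the first factor is a constant. The known exponential lower bounds therefore depend on confining the queries to a small domain.

**Contributions.** We prove three groups of results.

First, Theorem 2.1 gives a learner for every norm, every approximation factor and every query radius. It also tolerates random faults. Theorem 2.2 shows that its dependence on $n$ and $c$ is optimal up to logarithmic factors and a polynomial in $d$, for fixed $c$.

Second, Theorem 2.3 and Corollary 2.1 describe how the norm matters. The base of the exponential always lies between $c-1$ and $c$. It equals $c$ for $\ell_2$ and $\lfloor c\rfloor$ for $\ell_\infty$.

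Third, Section 3 treats exact oracles. We give a polynomial bound without any separation assumption, and we determine the cost of a small query radius. In particular, the exponential lower bound of Black and So for the Euclidean ball extends to every $\ell_p$ ball, which answers part of another of their questions.

**Relation to prior work.** The closest work is Black and So (2026), whose learner covers each Voronoi cell with empty balls. Har-Peled et al. (2016) gave an earlier bound that is linear in $n$ with a dimension-dependent constant, and they used approximate oracles for clustering and convex-hull membership. For exact oracles on the hypercube, a recent preprint (arXiv:2612.13902) gives a quasipolynomial bound.

Several of our tools have precedents. Polianskii and Pokorny (2019) use random rays to explore the Voronoi diagram of a known set. Our spanning tree follows the greedy routing property of Delaunay graphs (Bose and Morin, 2004), and the union bound over cuts is in the style of Karger (1999). The maximum-norm learner adapts the halving idea from query learning (Hegedűs, 1995). Like those of Black and So, our lower bounds hide one point beside a known one.

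## 2 Query Complexity with an Approximate Oracle

This section turns $(\star)$ into upper and lower bounds. The proofs of the theorems are in Appendix A.

### 2.1 Recap of the Query Model

**General setup.** Let $d,n\ge2$. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $B$, and write $\rho_A(q)=\min_{a\in A}\|q-a\|$. The hidden set $H\subset B$ is nonempty and has at most $n$ points. Its pairwise distances are at least $\eta\in(0,1]$. Queries must lie in $RB$, where $R\ge1$. The case $R=1$ is the model of Black and So with the unit ball as domain.

**Approximate oracles.** For $c\ge1$, a *$c$-approximate oracle* answers a query $q$ with some $h\in H$ such that
$$\|q-h\|\le c\,\rho_H(q).$$
It may choose among valid answers adversarially and adaptively. The learner knows the norm and the parameters. We write $Q(n,\eta,c,R)$ for the least query budget with which a randomized learner outputs $H$ with probability at least $2/3$, for every such set and oracle.

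**Unreliable oracles.** An oracle has *reliability* $\theta\in(0,1]$ if each call is independently reliable with probability $\theta$. A reliable call is $c$-approximate. Any other call may return an arbitrary point of $H$. Outside Theorem 2.1 we take $\theta=1$.

**Probes.** Let $\sigma$ be the law of $X/\|X\|$ for $X$ uniform in $B$, and put
$$L=\ln\frac{3(R+1)}{\eta}.$$
A *probe from $s$* is a point $s+tu$, where $u\sim\sigma$ and, independently, $\ln t$ is uniform on $[\ln(\eta/3),\ln(R+1)]$.

### 2.2 Main Results: Upper and Lower Bounds

The learner has a single parameter $M$.

> **Algorithm 1.** Query the origin and put the answer in $S$. For each point $s$ that ever enters $S$, draw $M$ independent probes from $s$. Query those that lie in $RB$ and add the answers to $S$. When every point of $S$ has been processed, return $S$.

**Upper bound: every norm.**

**Theorem 2.1 (Reconstruction from approximate answers).** *Fix any norm and any $c$-approximate oracle of reliability $\theta$. For $\delta\in(0,1)$, let*
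$$
M=\left\lceil \frac{200\,d^2L^2}{\theta}\; c^d\left(1+\frac1R\right)^d\ln\frac{4n}{\delta}\right\rceil .
$$
*Algorithm 1 makes at most $1+M|H|$ queries and returns $H$ with probability at least $1-\delta$.*

For $R\ge d$, the factor $(1+1/R)^d$ is at most $e$. Each probe requires one sample from $\sigma$, one norm evaluation and one lookup in $S$. The learner never computes a Voronoi cell or a covering.

**Lower bounds.** The next result holds however large the query radius is.

**Theorem 2.2 (Cost of approximation).** *Let $c>1$, and suppose that*
$$
J:=\left\lfloor \log_\gamma\frac1{4n\eta}\right\rfloor\ge1,
\qquad\text{where }\gamma=\frac{2(c+1)}{c-1}.
$$
*Then, for every $R\ge1$,*
$$
Q(n,\eta,c,R)\ge\frac{(n-1)J\Lambda}{3}-1,
\qquad
\Lambda=\begin{cases}
(c-1)^d&\text{for every norm},\\
c^{\,d-1}&\text{for }\ell_2,\\
\lfloor c\rfloor^{\,d-1}&\text{for }\ell_\infty .
\end{cases}
$$

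The factor $J$ is unbounded as $\eta\to0$. Some dependence on the separation is therefore necessary for every $c>1$.

**Upper bound: the maximum norm.** The rounding in the last case of Theorem 2.2 is also present in the true complexity.

**Theorem 2.3 (Maximum norm).** *Let the norm be $\ell_\infty$, let $R\ge4$, and put $\xi=\lfloor c\rfloor+1-c$. A deterministic learner recovers $H$ from any $c$-approximate oracle with at most*
$$
\lfloor c\rfloor^{\,d}\cdot n^{O(\log(cd/\xi))}\cdot\log_2\frac4\eta
$$
*queries. The implied constant is absolute.*

For any fixed $c\in(1,2)$, reconstruction is thus quasipolynomial in $\ell_\infty$ and exponential in $\ell_2$. The kissing numbers of these two norms are ordered the opposite way.

### 2.3 Implication: The Exponential Growth Rate

**Corollary 2.1.** *Let $d\to\infty$ with $R=d$. Suppose that $n$ and $1/\eta$ are bounded by a polynomial in $d$, and that $\eta\le1/(24nd)$. Write $Q_d=Q(n,\eta,c,d)$.*

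1. *For fixed $c\ge1$ and any sequence of norms,*
$$\max\{1,c-1\}\le\liminf Q_d^{1/d}\le\limsup Q_d^{1/d}\le c .$$
2. *For fixed $c\ge1$, $Q_d^{1/d}$ tends to $c$ in $\ell_2$ and to $\lfloor c\rfloor$ in $\ell_\infty$.*
3. *In $\ell_2$, with $c$ depending on $d$, $Q_d$ is polynomially bounded if and only if $c=1+O(\log d/d)$.*

*Proof.* Theorem 2.1 gives $Q_d\le c^d d^{O(1)}$. For fixed $c$, Theorem 2.3 gives $Q_d\le\lfloor c\rfloor^d e^{O(\log^2 d)}$ in $\ell_\infty$. If $c\ge1+1/d$, then $\gamma\le4d+2\le6d$, so $J\ge1$ and Theorem 2.2 applies. Together with $Q_d\ge1$, these bounds prove the first two claims. The third follows because $c^{d-1}$ is polynomially bounded exactly when $\ln c=O(\log d/d)$. ∎

Letting $c$ increase to an integer in $\ell_\infty$ shows that the universal lower bound $c-1$ cannot be raised by any additive constant.

## 3 Exact Oracles

We now set $c=1$ and examine the two remaining parameters, the separation and the query radius. The proofs are in Appendix B.

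### 3.1 Separation Is Unnecessary

With $R=d$, Theorem 2.1 uses $O(nd^2\log^2(d/\eta)\log(n/\delta))$ queries. For an exact oracle, the dependence on $\eta$ can be removed at the cost of a second factor of $n$.

**Theorem 3.1 (Polynomial reconstruction in every norm).** *Fix any norm and let $R=2d+1$. Every nonempty $H\subset B$ with $|H|\le n$ can be recovered from an exact oracle, with probability at least $1-\delta$, using*
$$O\big(nd\log d\cdot(n+\log(1/\delta))\big)$$
*queries. No separation is assumed, and ties may be broken adversarially.*

### 3.2 Room for the Queries Is Necessary

**Theorem 3.2 (Cost of a small query radius).** *For each $p\in[1,\infty)$ there is $a_p>0$ such that, in $\ell_p$ and for every $R\ge1$,*
$$Q(2,1,1,R)\ge\tfrac13\,2^{\,a_pd/R^{p(2p-1)}}-1 .$$
*In $\ell_\infty$, $Q(2,1,1,1)\ge\frac23\,2^d-1$, and $Q(2,1,1,R)\ge\frac43d-1$ for every $R\ge1$.*

For $p=1$ the exponent is of order $d/R$, which matches the factor $(1+1/R)^d$ in Theorem 2.1. For $R=1$, two hidden points already require exponentially many queries in every $\ell_p$ ball. When the domain is the unit ball, the worst base over all norms is exactly $2$, while the kissing-number bound gives $3$. The last claim shows that the dependence on $d$ in Theorem 3.1 is optimal up to $\log d$.

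## 4 Limitations and Future Directions

Our bounds determine the worst-case base of the exponential and the nearly linear dependence on $n$. They leave gaps that are polynomial in $d$ and in $\log(n/\eta)$. When $R$ is bounded and $c>1$, they determine the worst-case exponent, $d\ln c+d/R$, only up to a constant factor. We also assume that the oracle returns the exact coordinates of a true member of $H$, and that the learner computes with real numbers.

Several questions remain. First, we do not know the base for $\ell_p$ with $p\notin\{2,\infty\}$. Second, the quasipolynomial factor in Theorem 2.3 and the second factor of $n$ in Theorem 3.1 may be removable. Finally, Theorem 3.2 concerns balls. We do not decide whether every compact Euclidean domain with nonempty interior is exponentially hard.

## References

- H. Black and G. So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352, 2026.
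- P. Bose and P. Morin. Online routing in triangulations. *SIAM Journal on Computing*, 2004.
- S. Har-Peled, N. Kumar, D. M. Mount and B. Raichel. Space exploration via proximity search. *Discrete & Computational Geometry*, 2016.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- D. R. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 1999.
- V. Polianskii and F. T. Pokorny. Voronoi boundary classification: A high-dimensional geometric approach via weighted Monte Carlo integration. *ICML*, 2019.
- M. Prabhu and D. Woodruff. Learning multiple secrets in Mastermind. *ICML*, 2024. arXiv:2409.06453.
- *Quasipolynomial set reconstruction from nearest-neighbor queries.* arXiv:2612.13902, 2026.

## Appendix A. Deferred Proofs for Section 2

### A.1 Proof of Theorem 2.1

Normalize Lebesgue measure so that $B$ has volume $1/d$. For every center $x$ and every nonnegative measurable $f$,

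$$
\int f(q)\,dq=\int\!\!\int_0^\infty f(x+tu)\,t^{d-1}\,dt\,\sigma(du). \tag{1}
$$

In particular, a probe from $s$ has density $L^{-1}\|q-s\|^{-d}$ on the set $\eta/3\le\|q-s\|\le R+1$.

Put $\lambda=1+1/d$, so that $\lambda^d\le e$. For $\tau>0$, let $I_\tau$ be the open interval from $\tau/(1+\frac1{2d})$ to $\tau$. Then

$$
\int_{I_\tau}\frac{dt}t\ge\frac1{3d},
\qquad\text{and}\qquad
2\tau-t\le\lambda t\quad\text{for }t\in I_\tau . \tag{2}
$$

Ties can have positive volume in a general norm, so we fix an ordering of $H$ for the analysis. Say that $y$ *beats* $x$ at $q$ if $\|q-y\|<\|q-x\|$, or if the distances are equal and $y$ precedes $x$. For each $q$, this is a strict total order on $H$. For nonempty $A\subseteq H$, let $\pi_A(q)$ be the point of $A$ that beats all the others at $q$.

**Lemma A.1 (Cells are star-shaped).** *Let $q'$ lie on the segment $[x,q]$. If $y$ beats $x$ at $q'$, then $y$ beats $x$ at $q$. Consequently, if $\pi_A(q)=x$, then $\pi_A=x$ on all of $[x,q]$.*

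*Proof.* Since $\|q-x\|=\|q-q'\|+\|q'-x\|$, the triangle inequality gives

$$\|q-y\|-\|q-x\|\le\|q'-y\|-\|q'-x\|. \tag{3}$$

Both claims follow. ∎

For a nonempty proper subset $S\subset H$, write $U=H\setminus S$ and define

$$
N_S=\{q\in RB:\ \max(\rho_S(q),\rho_U(q))\le\lambda\rho_H(q)\},
$$
$$
W_S=\{q\in RB:\ c\,\rho_U(q)<\rho_S(q)\}.
$$

The set $N_S$ consists of near ties between $S$ and $U$. A reliable call at a point of $W_S$ must return a point of $U$. The next two lemmas show that near ties dominate the cuts of a random tree, and that $W_S$ dominates the near ties.

**Lemma A.2 (A random spanning tree).** *There is a random spanning tree $T$ on $H$ such that, for every nonempty proper $S\subset H$, the set $\partial_TS$ of edges between $S$ and $U$ satisfies*
$$
\mathbb E|\partial_TS|\le3d\left(1+\frac1R\right)^d\int_{N_S}\rho_H(q)^{-d}\,dq .
$$

*Proof.* **Construction.** Draw $g$ uniformly from $RB$. Almost surely $g\notin H$. For $x\in H$, let $u_x=(g-x)/\|g-x\|$. For $x\ne\pi_H(g)$, let
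$$\tau_x=\inf\{t\in[0,\|g-x\|]:\ \pi_H(x+tu_x)\ne x\}.$$
The set is nonempty, and $\tau_x\ge\eta/2$.

Because $H$ is finite, a single $y\in H$ beats $x$ along a sequence of points of $[x,g]$ that converges to $x+\tau_xu_x$. By Lemma A.1 and continuity,

$$y\text{ beats }x\text{ at }g,\qquad \|x+\tau_xu_x-y\|\le\tau_x. \tag{4}$$

Let the parent of $x$ be the first $y$ satisfying (4). Following parents strictly improves the rank at $g$, so every such path ends at $\pi_H(g)$. The parent edges therefore form a spanning tree $T$.

**A crossing edge produces near ties.** Suppose that $x$ and its parent $y$ lie on opposite sides of the cut. Take $t\in I_{\tau_x}$ and $q=x+tu_x$. Then $q\in RB$ by convexity, $\pi_H(q)=x$, and $\rho_H(q)=t$. By (4) and (2),
$$\|q-y\|\le2\tau_x-t\le\lambda t.$$
Hence $q\in N_S$. Define the deterministic function
$$\Phi_x(u)=\int_0^\infty\mathbf 1\{x+tu\in N_S,\ \pi_H(x+tu)=x\}\,\frac{dt}t .$$
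By (2), $\Phi_x(u_x)\ge1/(3d)$ whenever the parent edge of $x$ crosses the cut. Thus $|\partial_TS|\le3d\sum_x\Phi_x(u_x)$.

**Taking expectations.** Since $RB\subseteq x+(R+1)B$, the law of $u_x$ is at most $(1+1/R)^d\sigma$. By (1),
$$\sum_{x\in H}\int\Phi_x\,d\sigma=\int_{N_S}\rho_H(q)^{-d}\,dq .$$
The lemma follows. ∎

**Lemma A.3 (From near ties to new points).** *If $c\ge\lambda$, then for every nonempty proper $S\subset H$,*
$$
\int_{N_S}\rho_H(q)^{-d}\,dq\le3e^2\,d\,L\,c^d\int_{W_S}\rho_S(q)^{-d}\,dq .
$$

*Proof.* We compare the two integrals along rays from the points of $U$. For $z\in U$ and a unit vector $u$, write $q_t=z+tu$ and define
$$
F_z(u)=\int_0^\infty\mathbf 1\{q_t\in N_S,\ \pi_U(q_t)=z\}\,\frac{dt}t,
$$
$$
G_z(u)=\int_0^\infty\mathbf 1\{q_t\in W_S,\ \pi_U(q_t)=z\}\,\frac{t^{d-1}}{\rho_S(q_t)^d}\,dt .
$$
On $N_S$ we have $\rho_H^{-d}\le e\rho_U^{-d}$. Partitioning space by the value of $\pi_U$ and using (1) gives

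$$
\int_{N_S}\rho_H^{-d}\le e\sum_{z\in U}\int F_z\,d\sigma,
\qquad
\int_{W_S}\rho_S^{-d}=\sum_{z\in U}\int G_z\,d\sigma . \tag{5}
$$

**Upper bound on $F_z$.** On $N_S$ we have $\eta\le\rho_S+\rho_U\le3\rho_U$ and $\rho_U\le R+1$. Only $t\in[\eta/3,R+1]$ contributes to $F_z(u)$, so $F_z(u)\le L$.

**Lower bound on $G_z$.** Suppose that $F_z(u)>0$. Choose $t^*$ with $q_{t^*}\in N_S$ and $\pi_U(q_{t^*})=z$. The continuous function $t\mapsto\rho_S(q_t)-ct$ is positive at $0$. It is nonpositive at $t^*$, because $\rho_S(q_{t^*})\le\lambda t^*\le ct^*$. Let $\tau\in(0,t^*]$ be its first zero.

For $t\in I_\tau$, convexity gives $q_t\in RB$, and Lemma A.1 gives $\pi_U(q_t)=z$. Also $c\rho_U(q_t)=ct<\rho_S(q_t)$, so $q_t\in W_S$. Since $\rho_S$ is $1$-Lipschitz,
$$\rho_S(q_t)\le c\tau+(\tau-t)\le c(2\tau-t)\le c\lambda t .$$
By (2), $G_z(u)\ge1/(3e\,d\,c^d)$.

Therefore $F_z(u)\le3e\,dL\,c^d\,G_z(u)$ for all $z$ and $u$. Substituting in (5) proves the lemma. ∎

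*Proof of Theorem 2.1.* The case $|H|=1$ is immediate, so assume $|H|\ge2$. A $c$-approximate answer is also $\bar c$-approximate for $\bar c=\max(c,\lambda)$, and $\bar c^{\,d}\le ec^d$. Define $W_S$ using $\bar c$.

Draw in advance the $M$ probes of every point of $H$, together with the coins that decide whether each call is reliable. Call a nonempty proper subset $S\subset H$ *closed* if no reliable probe from a point of $S$ lies in $W_S$. If the algorithm returns $S\ne H$, then $S$ is closed. Being closed does not depend on the oracle's choices, so it suffices to bound the probability that a closed set exists.

**A fixed set.** On $W_S$ we have $\rho_S>\rho_U$, and hence $\eta/2<\rho_S\le R+1$. At each $q\in W_S$, keep only the probe density of the nearest point of $S$. Lemmas A.2 and A.3 then give
$$
\sum_{s\in S}\Pr[\text{a probe from }s\text{ lies in }W_S]
\ \ge\ \frac1L\int_{W_S}\rho_S^{-d}
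\ \ge\ \frac{\mathbb E|\partial_TS|}{9e^3d^2L^2c^d(1+1/R)^d}.
$$
Put $\alpha=\ln(4n/\delta)$ and note that $9e^3<200$. By independence, the choice of $M$, and Jensen's inequality,
$$\Pr[S\text{ is closed}]\le e^{-\alpha\mathbb E|\partial_TS|}\le\mathbb E\,e^{-\alpha|\partial_TS|}.$$

**All sets.** In a tree, each nonempty set of edges is the boundary of exactly two vertex sets. Hence
$$
\sum_{\emptyset\ne S\subsetneq H}\mathbb E\,e^{-\alpha|\partial_TS|}
=2\big((1+e^{-\alpha})^{|H|-1}-1\big)
\le2(e^{\delta/4}-1)\le\delta .
$$
Each point is processed at most once, which gives the query bound. ∎

### A.2 Proof of Theorem 2.2

All our lower bounds use the following lemma.

**Lemma A.4 (One hidden point).** *Let $S_0$ be a fixed nonempty set. Let $z\notin S_0$ be random, with $S_0\cup\{z\}$ always an admissible hidden set. Say that $q$* exposes *$z$ if $c\|q-z\|<\rho_{S_0}(q)$. If every $q\in RB$ exposes $z$ with probability at most $\varepsilon$, then $Q\ge\frac2{3\varepsilon}-1$.*

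*Proof.* Let the oracle return $z$ when the query exposes it. Otherwise let it return a nearest point of $S_0$, chosen by a fixed rule. These answers are $c$-approximate.

Fix the learner's randomness and run it with answers from $S_0$ alone. This determines at most $Q$ queries and an output. If the output is $S_0\cup\{y\}$ for some $y\in B\setminus S_0$, append $y$ to the list of queries. If no listed point exposes $z$, the real run agrees with this run. Its output is then wrong, because $z$ exposes itself. The success probability is therefore at most $(Q+1)\varepsilon$. ∎

*Proof of Theorem 2.2.* **The instance.** Fix a unit vector $v$, and let
$$S_0=\Big\{\tfrac{i}{2n}v:\ 1\le i\le n-1\Big\},\qquad r_j=2\eta\gamma^{j-1}\quad(1\le j\le J).$$
Choose $s\in S_0$ and $j\in\{1,\dots,J\}$ uniformly and independently. Set $z=s+r_jV$, where $V$ is an independent random vector with $1/2\le\|V\|\le1$, specified below. Since $\gamma\ge2$, we have $2\eta\le r_j\le\eta\gamma^J\le1/(4n)$. Thus $S_0\cup\{z\}$ lies in $B$ and is $\eta$-separated.

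**A query tests one location and one scale.** If $q$ exposes $z$, then $c\|q-z\|<\|q-s\|$. The triangle inequality gives
$$\frac{c\,r_j}{2(c+1)}<\|q-s\|<\frac{c\,r_j}{c-1}<\eta\gamma^j\le\frac1{4n}.$$
At most one $s\in S_0$ is this close to $q$. The open intervals for $\|q-s\|$ have endpoint ratio $\gamma$, so they are disjoint for different $j$. Hence $q$ determines $(s,j)$, and
$$
\Pr[q\text{ exposes }z]\le\frac{P}{(n-1)J},
\qquad P:=\sup_w\Pr\big[c\|w-V\|<\|w\|\big].
$$
By Lemma A.4, it suffices to choose $V$ so that $P\le2/\Lambda$. Since $\|w\|\le\|w-V\|+1$, the event defining $P$ implies

$$\|w-V\|<\frac1{c-1}. \tag{6}$$

**Case 1: any norm.** Take $V$ uniform on $B\setminus\frac12B$. By (6) and a comparison of volumes, $P\le2(c-1)^{-d}$.

**Case 2: $\ell_2$.** Take $V$ uniform on the unit sphere. If $c\|w-V\|<\|w\|$, the angle between $V$ and $w$ is less than $\varphi=\arcsin(1/c)$. This spherical cap lies in the ball of radius $\sin\varphi=1/c$ centered at $(\cos\varphi)\,w/\|w\|$. The cap is part of the boundary of its convex hull, and surface area is monotone under inclusion of convex bodies. Therefore $P\le c^{-(d-1)}$.

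**Case 3: $\ell_\infty$.** Let $k=\lfloor c\rfloor$. If $k=1$, the bound $P\le1$ suffices. Otherwise, take the grid in $[-1,1]^d$ with $k$ equally spaced values per coordinate, including $\pm1$. Let $V$ be uniform on its points of norm one. There are $k^d-(k-2)^d\ge k^{d-1}$ such points. They are at least $2/(k-1)\ge2/(c-1)$ apart, so at most one satisfies (6). Hence $P\le k^{-(d-1)}$. ∎

### A.3 Proof of Theorem 2.3

Put $k=\lfloor c\rfloor$. From any nonempty $S\subseteq H$ we construct a list of queries with the following property: for each $z\in H\setminus S$, some listed $q\in4B$ satisfies $c\|q-z\|<\rho_S(q)$. Starting from one answer, the learner asks all listed queries in $4B$ and repeats until nothing new appears. It recovers $H$ in at most $n$ passes.

**The list.** Let $m$ be the least odd integer greater than $18\ln(2d)$, and let $b=\lfloor\log_{3/2}n\rfloor+1$. For each $s_0\in S$ and each power of two $r\in[\eta,2]$, put $h=\xi r/(4c^3)$ and make the following definitions.

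- A *grid value* for coordinate $i$ is a multiple of $h$ within $3r$ of $s_{0,i}$. There are at most $\Gamma=25c^3/\xi$ of them.
- An *edit* of a vector replaces at most $b$ of its coordinates by grid values.
- A *sketch* is an edit of the coordinatewise median of $m$ points of $S$, with repetitions allowed.

List every sketch $y$. In addition, for each sketch $y$ and each positive multiple $t\le2r$ of $h$, split $y+[-kt,kt]^d$ into $k^d$ cubes of radius $t$. List every edit of the center of every such cube. The list has at most
$$n\log_2(4/\eta)\cdot n^m(d\Gamma+1)^{2b}(\Gamma+1)\,k^d$$
entries, which gives the stated bound.

**The best sketch.** Fix $z\in H\setminus S$ and let $\Delta=\rho_S(z)\in[\eta,2]$. Take $s_0$ nearest to $z$, and take $r$ with $\Delta\le r<2\Delta$. Among the sketches for this pair, let $y$ be nearest to $z$, and put $a=\|y-z\|$. Since $s_0$ is a sketch, $a\le\Delta$.

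If $a<\Delta/(c+1)$, then $\rho_S(y)\ge\Delta-a>ca$ and $\|y\|\le3$, so $q=y$ works. Otherwise $a\ge\Delta/(2c)>r/(4c)$, which gives

$$h<a\qquad\text{and}\qquad ch<\xi a/k. \tag{7}$$

**Few coordinates separate $z$ from $S$.** We claim that there are a set $I$ of at most $b$ coordinates and signs $(\epsilon_i)_{i\in I}$ such that

$$\text{every }s\in S\text{ has some }i\in I\text{ with }\epsilon_i(s_i-z_i)\ge a. \tag{8}$$

Start with $I=\emptyset$ and $S'=S$. While $S'$ is nonempty, choose $i\notin I$ and a sign $\epsilon_i$ such that at least a third of the points $s\in S'$ satisfy $\epsilon_i(s_i-z_i)\ge a$. Remove these points from $S'$ and add $i$ to $I$. At all times $|S'|\le(2/3)^{|I|}n$, so there are at most $b$ steps.

It remains to show that such a choice always exists. Suppose it does not, and sample $m$ points of $S'$ independently and uniformly. Fix $i\notin I$ and a sign. By Hoeffding's inequality, the probability that at least half of the sample satisfies the corresponding inequality is at most $e^{-m/18}<1/(2d)$. Some sample therefore has a median that is strictly within $a$ of $z$ in every coordinate outside $I$. Edit the coordinates in $I$ to grid values within $h$ of those of $z$. By (7), this sketch is at distance less than $a$ from $z$, a contradiction. This proves (8).

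**The successful query.** Let $t=h\lceil a/(kh)\rceil$. Then $t\ge h$ and $a/k\le t\le a/k+h\le2r$. One of the $k^d$ cubes for $(y,t)$ contains $z$. Edit its center in each coordinate $i\in I$ to a multiple $q_i$ of $h$ such that
$$t-h\le\epsilon_i(z_i-q_i)\le t.$$
This is a grid value, because $|q_i-s_{0,i}|\le t+\Delta\le3r$.

The resulting listed point $q$ satisfies $\|q-z\|\le t$, and hence $\|q\|\le1+a+h<4$. By (8), $\rho_S(q)\ge a+t-h$. Finally, $c-1=k-\xi$ and (7) give
$$(c-1)t+h\le(1-\xi/k)\,a+ch<a.$$
Therefore $c\|q-z\|\le ct<a+t-h\le\rho_S(q)$. ∎

## Appendix B. Deferred Proofs for Section 3

### B.1 Proof of Theorem 3.1

Start with the answer at the origin, and let $S$ be the set of answers so far. In one *trial*, choose $s\in S$ uniformly and draw $u\sim\sigma$. Query $s+tu$ for the largest $t\ge0$ such that $s+tu\in RB$ and $\rho_S(s+tu)=t$. These values of $t$ form a compact set containing $0$, so the largest one exists.

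**Lemma B.1.** *If $S\ne H$, a trial finds a new point with probability at least $\beta:=1/(23\,nd\ln(2d+2))$.*

*Proof.* Fix $z\in H\setminus S$ and put $a=\rho_S(z)\in(0,2]$. Let
$$W=\{q:\ \|q-z\|<\rho_S(q),\ \|q-z\|\le da\}.$$
Then $W\subseteq RB$, and $a/2<\rho_S\le(d+1)a$ on $W$. We estimate $\int_W\rho_S^{-d}$ in two ways.

**Rays from $z$.** For a unit vector $u$, let $\tau$ be the first zero of $t\mapsto\rho_S(z+tu)-t$ in $[0,da]$, or let $\tau=da$ if there is none. In both cases $\tau>0$ and $\rho_S(z+\tau u)\le\lambda\tau$. For $t\in I_\tau$, the point $z+tu$ lies in $W$, and
$$\rho_S(z+tu)\le\lambda\tau+(\tau-t)\le\lambda(2\tau-t)\le\lambda^2t .$$
By (1) and (2), $\int_W\rho_S^{-d}\ge1/(3e^2d)$.

**Rays from $S$.** For $s\in S$, let $E_s$ be the set of directions whose ray from $s$ contains a point $q\in W$ with $\pi_S(q)=s$. By (1) and the range of $\rho_S$ on $W$,
$$\int_W\rho_S^{-d}\le\ln(2d+2)\sum_{s\in S}\sigma(E_s).$$

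If $u\in E_s$, the trial queries a point at least as far along the ray as $q$. By (3), that point is strictly closer to $z$ than to $s$. Since $s$ is a nearest point of $S$ there, the answer is new. The success probability is thus at least $|S|^{-1}\sum_s\sigma(E_s)$. This is at least $\beta$, because $3e^2<23$. ∎

*Proof of Theorem 3.1.* Run $\lceil(2n+8\ln(1/\delta))/\beta\rceil$ trials. Count a trial as successful if it finds a new point or if $S=H$ already. By Lemma B.1, the number of successes stochastically dominates a binomial variable with mean $\mu\ge2n+8\ln(1/\delta)$. By the Chernoff bound, there are fewer than $n$ successes with probability at most $e^{-\mu/8}\le\delta$. After $n$ successes, $S=H$. ∎

### B.2 Proof of Theorem 3.2

We apply Lemma A.4 with $c=1$, $S_0=\{0\}$ and $\|z\|=1$.

**Case 1: $p<\infty$.** Put
$$
a=\frac{3^p-1}{4^p},\qquad
\alpha=\left(\frac{a}{2pR^{p-1}}\right)^p\le\frac12,\qquad
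k=\left\lfloor\frac{\alpha d}{6(4R)^p}\right\rfloor .
$$
Define $a_p=(a/2p)^{2p}/(6\cdot4^p)$. Then

$$\alpha k\ge a_p\,d/R^{p(2p-1)}-\tfrac12. \tag{9}$$

If $k=0$, then (9) shows that the claimed lower bound is negative. Assume $k\ge1$. Let $z=k^{-1/p}\mathbf 1_I$, where $I$ is a uniformly random set of $k$ coordinates.

Rescale space by $k^{1/p}$. A query now satisfies $\sum_i|q_i|^p\le R^pk$, and it exposes $z$ exactly when

$$\sum_{i\in I}\big(|q_i|^p-|q_i-1|^p\big)>0. \tag{10}$$

Let $D=\{i:|q_i|>1/4\}$, so that $|D|\le(4R)^pk$. Each term of (10) with $i\notin D$ is at most $-a$. By convexity, each term with $i\in D$ is at most $p|q_i|^{p-1}$. If $|I\cap D|\le\alpha k$, Hölder's inequality bounds the sum in (10) by
$$p(\alpha k)^{1/p}(R^pk)^{1-1/p}-\frac{ak}2=0 .$$
Exposure therefore requires $|I\cap D|\ge j:=\lfloor\alpha k\rfloor+1$. Since $k|D|/d\le\alpha k/6$, this event has probability at most
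$$\binom kj\left(\frac{|D|}d\right)^j\le\left(\frac{e\,\alpha k}{6j}\right)^j\le2^{-\alpha k}.$$
Lemma A.4 and (9) give the claim.

**Case 2: $p=\infty$.** For $R=1$, take $z$ uniform on $\{-1,1\}^d$. Exposure requires $\|q-z\|<\|q\|\le1$, so $q$ must have the same sign as $z$ in every coordinate. This has probability at most $2^{-d}$.

For arbitrary $R$, take $z$ uniform on $\{\pm e_1,\dots,\pm e_d\}$. A query exposes $\pm e_i$ only if $q_i$ has that sign and is the unique coordinate of largest absolute value. This has probability at most $1/(2d)$. Lemma A.4 gives both bounds. ∎
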